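\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\ha}{h_{\mathrm{a}}}
\newcommand{\ho}{h_{\mathrm{o}}}
\newcommand{\mh}{\mathrm{MH}}
\newcommand{\dimp}{\dim_{\mathrm{p}}}
\newcommand{\dimFS}{\dim_{\mathrm{FS}}}
\DeclareMathOperator{\adim}{adim}
\DeclareMathOperator{\odim}{odim}
\newcommand{\odimFS}[1]{\odim_{\textup{FS}}^{#1}}
\newcommand{\adimFS}[1]{\adim_{\textup{FS}}^{#1}}

\title{Full Dimension Implies Randomness for Oblivious Trailing Heads, but Not for Two Adaptive Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sequence is finite-state random exactly when its finite-state dimension is 1. Huang, Li, Lutz, and Lutz (2025) introduced multi-head finite-state dimension in search of a second setting with this property, and they left open whether they had found one. We prove that they had: for every number of oblivious trailing heads, randomness is equivalent to full dimension. For adaptive trailing heads, we prove that the equivalence holds with one trailing head and fails with two or more. In fact, a gambler with one adaptive and one oblivious trailing head can win, at any prescribed subexponential rate, on some sequence whose adaptive multi-head finite-state dimension is 1. Nevertheless, the set of sequences on which any fixed adaptive multi-head gambler wins has polynomial-time dimension, and hence Hausdorff dimension, less than 1. As in earlier work, the gamblers are deterministic, and their heads advance at most one position per step and cannot sense one another.
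\end{abstract}

\section{Introduction}

A class of gamblers gives two ways to call a sequence unpredictable. The sequence is \emph{random} if no gambler in the class wins unbounded capital by betting on its successive symbols, and it has \emph{full dimension} if no gambler in the class wins at an exponential rate. For computable or polynomial-time gamblers these conditions differ, since such a gambler can wait for a sparse set of positions at which the sequence has been fixed. For finite-state gamblers they coincide. By a theorem of Schnorr and Stimm~\cite{SchSti72}, both are equivalent to Borel normality~\cite{DLLM04,BoHiVi05}.

Whether any other level of effectivity shares this property is described by Huang, Li, Lutz, and Lutz~\cite{HLLL} as a long-standing open question, and it was their reason for defining \emph{multi-head finite-state gamblers}. Such a gambler bets on the symbols read by a leading head, with help from trailing heads that reread earlier symbols on an \emph{oblivious} (data-independent) schedule. Huang et al.\ proved that the resulting predimensions $\odimFS{(h)}$ form a strict hierarchy in the number $h$ of heads. They ended by asking whether every sequence $S$ with multi-head finite-state dimension $\odimFS{\mh}(S)=1$ is multi-head finite-state random.

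Cruz, Glashausser, Li, and Lutz~\cite{CGLL26} then allowed the trailing heads to move \emph{adaptively}, in response to the data, obtaining predimensions $\adimFS{(h)}$ and a dimension $\adimFS{\mh}$. Cruz, Glashausser, and Lutz~\cite{CGL26} showed that one adaptive trailing head can beat any number of oblivious ones by more than $0.3$ in dimension, and they proposed a further study of how adaptivity trades off against the number of heads. These results all compare exponential rates of growth, so they do not address the original question, which concerns subexponential growth.

We answer that question, and we find that the answer depends on both adaptivity and the number of heads. Our main theorem states that, over any finite alphabet and for gamblers with $\ha$ adaptive and $\ho$ oblivious trailing heads,
\begin{equation}\label{eq:main}
    \text{randomness is equivalent to full dimension}\iff \ha=0\ \text{ or }\ (\ha,\ho)=(1,0).
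\end{equation}
In more detail, we prove three things.

First, in the cases on the right of~\eqref{eq:main}, the Schnorr--Stimm dichotomy holds: on a sequence of full dimension, every gambler either eventually stops taking risks or loses its capital exponentially quickly. The analogue of Agafonov's selection theorem~\cite{Agaf68} holds as well, and in the oblivious case we characterize the random sequences by a joint normality condition. Together with the hierarchy of~\cite{HLLL}, this gives infinitely many distinct levels of effectivity at which randomness is full dimension.

Second, in all other cases the equivalence fails, even if the dimension is measured using arbitrarily many adaptive heads. There is a single gambler $G$, with one adaptive and one oblivious trailing head, such that for every $g(n)=o(n)$ some sequence $S$ satisfies
\begin{equation}\label{eq:fail}
    \adimFS{\mh}(S)=1\quad\text{and}\quad d_G(S[0:n])\geq 2^{g(n)}\text{ for all sufficiently large }n,
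\end{equation}
where $d_G$ is the capital of $G$.

Third, a weaker equivalence survives for any number of adaptive heads. The set of sequences on which a given adaptive multi-head gambler wins has polynomial-time dimension less than 1. In particular, every sequence of polynomial-time dimension 1 is random for all these gamblers. Thus~\eqref{eq:fail} cannot be achieved in the usual way, by making sparse changes to an algorithmically random sequence.

All three results turn on whether a gambler can have a \emph{rare state}, one that it visits infinitely often but with lower density zero. For~\eqref{eq:fail} we create a rare state using a sequence that, like those of~\cite{CGL26}, directs an adaptive head to the earlier symbols it copies. Here the copied symbols serve as keys for a stream of instructions. Two trailing heads can decode this stream together, but no gambler can keep a trailing head aligned with its \emph{leading} head for long enough to profit from the copying. For the third result, we group together the heads that stay close to one another, and we show that a rare state forces a statistical defect in the symbols that the groups read. A polynomial-time martingale detects the defect by summing over the possible trajectories of the groups.

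The Schnorr--Stimm theorem has recently been extended to probabilistic finite-state gamblers~\cite{BiGiPu25,BiCiGi26}, for which the random sequences are still just the normal ones. Closer to our positive results are the work of \'Alvarez, Becher, and Carton~\cite{AlBeCa19} on state frequencies in two-tape automata reading finite-state independent normal sequences, and the finite-state van Lambalgen theorem of Nandakumar, Pulari, and S~\cite{NaPuS23}. Those papers treat separate sequences on separate tapes. We indicate below where we use their ideas.

Sections~\ref{sec:prelim} and~\ref{sec:mh} give definitions and reduce the equivalence to the absence of rare states. We rule out rare states for one adaptive trailing head in Section~\ref{sec:one} and for oblivious trailing heads in Section~\ref{sec:obl}. Section~\ref{sec:seq} constructs the sequences in~\eqref{eq:fail}, and Section~\ref{sec:ub} bounds the dimension of success sets. The main theorem (Theorem~\ref{thm:main}) is assembled in Section~\ref{sec:main}.

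\section{Algorithmic Information Preliminaries}\label{sec:prelim}

Throughout, $\Sigma=\{0,\ldots,b-1\}$ for an arbitrary $b\geq 2$, the empty string is $\lambda$, and $\log$ means $\log_2$. We use the half-open notation $[m:n]=\{m,\ldots,n-1\}$ and $S[m:n]=S[m]\cdots S[n-1]$, and we write $S[I]$ for $S[m:n]$ when $I=[m:n]$. The uniform measure on $\Sigma^\omega$ is $\mu$, and $\mu(E\mid w)$ is the probability of $E$ given that the sequence begins with $w$. The \emph{lower density} of $A\subseteq\N$ is $\liminf_n|A\cap[0:n]|/n$.

\subsection{Normality}

A sequence over an alphabet $\Gamma$ is \emph{normal} if each $x\in\Gamma^*$ occurs in it with limiting frequency $|\Gamma|^{-|x|}$. Equivalently, for every $m\geq1$, when the sequence is cut into consecutive blocks of length $m$, each $x\in\Gamma^m$ has limiting frequency $|\Gamma|^{-m}$ among the blocks; see Chapter 4 of~\cite{Buge12}.

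\subsection{Martingales and $s$-Gales}

A \emph{supermartingale} is a function $d:\Sigma^*\to[0,\infty)$ such that
\[d(w)\geq\frac1b\sum_{a\in\Sigma}d(wa)\]
for every $w$. It is a \emph{martingale} if equality always holds. The \emph{$s$-gale} of a martingale $d$ is
\[d^{(s)}(w)=b^{(s-1)|w|}d(w).\]
Any of these functions \emph{succeeds} on $S\in\Sigma^\omega$ if it is unbounded on the prefixes of $S$.

\subsection{Polynomial-Time Dimension}

A martingale or supermartingale $d$ is \emph{polynomial-time} if $d(w)$ can be approximated within $2^{-r}$ in time polynomial in $|w|+r$. The \emph{polynomial-time dimension} $\dimp(X)$ of a set $X\subseteq\Sigma^\omega$ is the infimum of all $s\geq0$ for which some polynomial-time martingale has an $s$-gale that succeeds on every element of $X$. It is an upper bound on the Hausdorff dimension of $X$~\cite{Lutz03}. We write $\dimp(S)$ for $\dimp(\{S\})$.

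\section{Multi-Head Finite-State Dimensions and Randomness}\label{sec:mh}

\subsection{Multi-Head Finite-State Gamblers}

We use the model of~\cite{CGLL26,CGL26}, with the initial capital normalized to 1. An \emph{$h$-head finite-state gambler}, or \emph{$h$-FSG}, is a tuple $G=(Q,\Sigma,\delta,\beta,q_0)$ consisting of a finite state set $Q$, the alphabet, a transition function
\[\delta:Q\times\Sigma^h\to Q\times\{0,1\}^{h-1},\]
a betting function $\beta$ that assigns a rational probability distribution on $\Sigma$ to each state, and an initial state $q_0$.

In the run of $G$ on $S$, we write $q(t)$ for the state and $\pi_i(t)$ for the position of head $i$ at time $t$, starting from $q(0)=q_0$ and $\pi_i(0)=0$. Head $h$ is the \emph{leading head}, with $\pi_h(t)=t$, and the rest are \emph{trailing heads}. Step $t$ is given by
\[\delta\big(q(t),S[\pi_1(t)],\ldots,S[\pi_h(t)]\big)=\big(q(t+1),r_1,\ldots,r_{h-1}\big),\qquad \pi_i(t+1)=\pi_i(t)+r_i.\]
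The capital of $G$ is the martingale $d_G$ with $d_G(\lambda)=1$ and
\[d_G(S[0:t+1])=b\,\beta(q(t))(S[t])\,d_G(S[0:t]).\]
A state $q$ is \emph{risky} if $\beta(q)$ is not the uniform distribution, and $N_G(w)$ is the number of times $t<|w|$ at which $G$ is in a risky state while reading $w$. The subsequence of $S$ \emph{selected} by a set $F\subseteq Q$ consists of the symbols $S[t]$ with $q(t)\in F$.

Two features of the model will matter. The transition function sees only symbols, so the heads cannot sense one another. Also, the \emph{lag} $t-\pi_i(t)$ of each head is nondecreasing.

\subsection{Obliviousness and Adaptivity}

Head $i$ is \emph{oblivious} if the function $\pi_i$ is the same on all input sequences. Let $\G(\ha,\ho)$ be the class of gamblers with $\ha+\ho$ trailing heads, at least $\ho$ of which are oblivious. By adding heads that never move, we regard these classes as increasing in both arguments. For any class $\G$ of gamblers, define
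\[\dim_\G(S)=\inf\big\{s\geq0:d_G^{(s)}\text{ succeeds on $S$ for some }G\in\G\big\},\]
and call $S$ \emph{$\G$-random} if no $d_G$ with $G\in\G$ succeeds on $S$. For our classes $\dim_\G(S)\leq1$, and
\begin{equation}\label{eq:full}
    \dim_\G(S)=1\iff d_G(S[0:n])\leq 2^{o(n)}\text{ for every }G\in\G.
\end{equation}
In particular, randomness implies full dimension.

The predimensions of~\cite{HLLL,CGLL26} are
\[\odimFS{(h)}=\dim_{\G(0,h-1)}\qquad\text{and}\qquad\adimFS{(h)}=\dim_{\G(h-1,0)},\]
and their infima over $h$ are $\odimFS{\mh}$ and $\adimFS{\mh}$. A sequence is \emph{oblivious} (respectively, \emph{adaptive}) \emph{multi-head finite-state random} if it is $\G(0,h-1)$-random (respectively, $\G(h-1,0)$-random) for every $h$. In~\cite{HLLL}, oblivious heads are driven by a separate finite-state timer. This gives the same martingales as our definition: if all heads are oblivious, then they always move as they do on $0^\omega$, so their movement is eventually periodic.

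For $h=1$, both predimensions equal the finite-state dimension $\dimFS$ of~\cite{DLLM04}. We will use the fact that, over any finite alphabet,
\begin{equation}\label{eq:normal}
    \dimFS(S)=1\iff S\text{ is normal}
\end{equation}
\cite{SchSti72,BoHiVi05}.

\subsection{Rare States}

A state $q$ of $G$ is \emph{rare} on $S$ if $\{t:q(t)=q\}$ is infinite and has lower density 0. We now show that rare states are the only obstacle to the equivalence we want. The first lemma is a finite-state form of the square-root argument used by Vovk~\cite{Vovk87}.

\begin{lemma}\label{lem:sqrt}
    For every $h$-FSG $G$ there are $\rho\in(0,1)$ and an $h$-FSG $G'$, differing from $G$ only in its betting function, such that for all $w\in\Sigma^*$,
    \[d_G(w)\leq\rho^{N_G(w)}\,d_{G'}(w)^2.\]
\end{lemma}
\begin{proof}
    For each risky $q$, strict concavity gives $z_q=\frac1b\sum_a\sqrt{b\beta(q)(a)}<1$. Choose $\rho\in(0,1)$ larger than every $z_q^2$. The distribution $\beta^*(q)(a)=\sqrt{b\beta(q)(a)}/(bz_q)$ satisfies $b\beta(q)(a)=z_q^2(b\beta^*(q)(a))^2$. Hence any rational distribution $\beta'(q)$ close enough to $\beta^*(q)$ satisfies
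    \[b\beta(q)(a)\leq\rho\,(b\beta'(q)(a))^2\]
    for all $a$. Let $\beta'$ be uniform at the other states, and multiply along the run.
\end{proof}

\begin{lemma}\label{lem:balance}
    Let $\G=\G(\ha,\ho)$, and suppose $\dim_\G(S)=1$. For every $G\in\G$, every set $F$ of its states, and every $x\in\Sigma^*$,
    \[\big|\{t<n:q(t)\in F\text{ and }S[t:t+|x|]=x\}\big|=b^{-|x|}\,\big|\{t<n:q(t)\in F\}\big|+o(n).\]
\end{lemma}
\begin{proof}
    First let $x$ be a single symbol $a$, and put $Y_t=\mathbf 1[q(t)\in F]\,(\mathbf 1[S[t]=a]-1/b)$. For each rational $\theta\in[-1/2,1/2]$, we can change the betting function of $G$ so that step $t$ multiplies the capital by $1+\theta Y_t$. Since $\ln(1+y)\geq y-y^2$ for $|y|\leq1/2$,~\eqref{eq:full} gives
    \[\theta\sum_{t<n}Y_t-\theta^2n\leq o(n).\]
    Letting $\theta$ approach 0 from both sides shows that $\sum_{t<n}Y_t=o(n)$, as required.

    For $x=x'a$, enlarge the state of $G$ to remember its previous $|x'|$ states and the last $|x'|$ symbols read by the leading head. The enlarged state at time $t+|x'|$ determines whether $q(t)\in F$ and $S[t:t+|x'|]=x'$. Apply the single-symbol case to the enlarged gambler, which is in $\G$, and use induction on $|x|$.
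\end{proof}

\begin{lemma}\label{lem:criterion}
    Let $\G=\G(\ha,\ho)$. Suppose that no gambler in $\G$ has a rare state on any sequence of $\G$-dimension 1. Then the following are equivalent for every $S\in\Sigma^\omega$.
    \begin{enumerate}
        \item $\dim_\G(S)=1$.
        \item $S$ is $\G$-random.
        \item For every $G\in\G$, either $N_G(S[0:n])$ is bounded or $d_G(S[0:n])\leq2^{-\Omega(n)}$.
        \item Every infinite subsequence of $S$ selected by a set of states of a gambler in $\G$ is normal.
    \end{enumerate}
\end{lemma}
\begin{proof}
    Clearly $(3)\Rightarrow(2)\Rightarrow(1)$. Assume (1). If $N_G(S[0:n])$ is unbounded, then some risky state is visited infinitely often. That state is not rare, so $N_G(S[0:n])=\Omega(n)$, and (3) follows from Lemma~\ref{lem:sqrt} and~\eqref{eq:full}.

    Still assuming (1), let $F$ select an infinite subsequence. Let $C_\lambda(n)$ be the number of symbols selected before time $n$, so that $C_\lambda(n)=\Omega(n)$. For nonempty $u$, let $C_u(n)$ count the occurrences of $u$ in the string formed by those symbols. Enlarging the state to remember the last $|u|$ selected symbols, we get $C_{ua}(n)=C_u(n)/b+o(n)$ from Lemma~\ref{lem:balance}. By induction $C_u(n)/C_\lambda(n)\to b^{-|u|}$, which proves (4).

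    Finally, assume (4), and write $d_G$ as a product with one factor for the bets made in each state $q$. If $q$ is visited finitely often, its factor is eventually constant. Otherwise $\{q\}$ selects a normal sequence. The factor is then either eventually 0 or, after $k$ visits, has logarithm
    \[k\Big(\frac1b\sum_{a}\log\big(b\beta(q)(a)\big)+o(1)\Big)\leq o(k),\]
    by concavity. So (1) follows from~\eqref{eq:full}.
\end{proof}

\section{Equivalence for One Adaptive Trailing Head}\label{sec:one}

We begin with gamblers that have no trailing heads. This case is due to Schnorr and Stimm~\cite{SchSti72}, and it follows quickly from Lemma~\ref{lem:balance}.

\begin{lemma}\label{lem:onehead}
    No $1$-FSG has a rare state on a normal sequence.
\end{lemma}
\begin{proof}
    Let $q^*$ be visited infinitely often. For each state $q$ that occurs in the run, the run itself supplies a string $x_q$ leading from $q$ to $q^*$. Let $L$ bound the lengths of these strings. For each $n$, some $q$ is visited at least $n/|Q|$ times before time $n$. By~\eqref{eq:normal} and Lemma~\ref{lem:balance}, $q^*$ is then visited at least $b^{-L}n/|Q|-o(n)$ times before time $n$.
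\end{proof}

A 2-FSG resembles the two-tape automata of~\cite{AlBeCa19}, whose state frequencies are controlled by assuming that neither tape helps to compress the other. We have only one direction of that assumption, since no bets are placed at the trailing head. We make up for this by finding a single string under the trailing head that is favorable in every state.

\begin{theorem}\label{thm:one}
    If $\adimFS{(2)}(S)=1$, then no $2$-FSG has a rare state on $S$.
\end{theorem}
\begin{proof}
    By~\eqref{eq:normal}, $S$ is normal. Let $G$ be a 2-FSG, and write $\pi=\pi_1$. If $\pi(t)$ or $t-\pi(t)$ is bounded, then it is eventually constant. In that case a 1-FSG, with an initial part of the run built in and a finite buffer of recent symbols, can keep track of $q(t)$ on $S$, and Lemma~\ref{lem:onehead} applies. So assume that $\pi(t)$ and $t-\pi(t)$ both tend to infinity.

    Call the elements of $Q\times\Sigma$ \emph{configurations}, and let $c(t)=(q(t),S[\pi(t)])$. It suffices to show that a configuration $c^*$ that occurs infinitely often does so with positive lower density.

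    For a configuration $c$ and strings $x,y$, the \emph{trial} $(c,x,y)$ runs $G$ for $|x|$ steps from $c$. It feeds $x$ to the leading head, and it supplies the next symbol of $y$ whenever the trailing head moves. The trial is \emph{valid} if the trailing head moves at most $|y|$ times. A configuration is \emph{reachable} from $c$ if some valid trial from $c$ ends there. Let
    \[T=\{c^*\}\cup\{c:c^*\text{ is not reachable from }c\}.\]
    Some element of $T$ is reachable from every configuration, and $c^*$ is the only element of $T$ that occurs in the run on $S$.

    We claim that there is one string $y$ such that, for every $c$, some valid trial $(c,x_c,y)$ ends in $T$. Start with $y=\lambda$ and treat the configurations in turn, noting that extending $y$ does not affect a valid trial. To treat $c$, choose a valid trial $(c,x,y)$ with the largest possible number $j$ of trailing head moves. From its final configuration $c'$, choose a valid trial $(c',x',y')$ that ends in $T$. If $j=|y|$, replace $y$ by $yy'$. If $j<|y|$, then the second trial never moves the trailing head, since otherwise following $x$ by $x'$ up to the first such move would give a valid trial with $j+1$ moves. In both cases $x_c=xx'$ works, proving the claim.

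    Next we give $G$ a look-ahead buffer, as in~\cite{AlBeCa19,Lutz25}. Choose $t_0$ with $t_0-\pi(t_0)>|y|$. Let $G^+$ be a 2-FSG that spends its first $t_0$ steps moving its trailing head to $\pi(t_0)+|y|+1$, and then loads built-in copies of $q(t_0)$ and $S[\pi(t_0):\pi(t_0)+|y|+1]$. From then on it simulates $G$, advancing its trailing head and shifting its buffer whenever the trailing head of $G$ moves. On $S$, its state at each time $t\geq t_0$ determines both $c(t)$ and
    \[y(t)=S[\pi(t)+1:\pi(t)+|y|+1].\]
    We may therefore apply Lemma~\ref{lem:balance} to any set of times defined by a condition on $c(t)$ and $y(t)$.

    The trailing head moves infinitely often. So for each $c$ that occurs in the run, the run supplies a string $x'_c$ that, when read by the leading head starting from $c$, makes the trailing head move for the first time on its last symbol. Let $L$ bound the lengths of all $x_c$ and $x'_c$. Applying Lemma~\ref{lem:balance} to a most frequent configuration before time $n$ gives
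    \[\pi(n)\geq\frac{b^{-L}}{b|Q|}\,n-o(n).\]
    The trailing head passes through every position below $\pi(n)$, and $S$ is normal, so $y(t)=y$ for at least $b^{-|y|}\pi(n)-o(n)=\Omega(n)$ times $t<n$. Some configuration $c$ accounts for at least a $1/(b|Q|)$ fraction of those times. By Lemma~\ref{lem:balance}, $\Omega(n)$ of them also satisfy $S[t:t+|x_c|]=x_c$. For each such $t$ we have $c(t+|x_c|)\in T$, and hence $c(t+|x_c|)=c^*$.
\end{proof}

\section{Equivalence for Oblivious Trailing Heads}\label{sec:obl}

For a tuple $v=(v_1,\ldots,v_k)$ of integers with $0<v_1<\cdots<v_k$, let $\Gamma_v=\Sigma^{v_1}\times\cdots\times\Sigma^{v_k}$, and define $S^v\in\Gamma_v^\omega$ by
\[S^v[t]=\big(S[v_1t:v_1(t+1)],\ \ldots,\ S[v_kt:v_k(t+1)]\big).\]
This is $S$ read at $k$ different speeds at once. We call $S$ \emph{$h$-normal} if, for every such $v$ with $k\leq h$, each letter of $\Gamma_v$ has limiting frequency $1/|\Gamma_v|$ in $S^v$. Thus 1-normality is ordinary normality. The letters of $S^{mv}$ correspond bijectively to the consecutive length-$m$ blocks of $S^v$, so $h$-normality implies that each of these sequences $S^v$ is normal.

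\begin{theorem}\label{thm:obl}
    For every $h\geq1$, a sequence $S$ satisfies $\odimFS{(h)}(S)=1$ if and only if it is $h$-normal. In that case, no gambler in $\G(0,h-1)$ has a rare state on $S$.
\end{theorem}

The theorem follows from~\eqref{eq:full} and the next two lemmas. The first passes from unpredictability given other sequences to joint normality, in the manner of~\cite{NaPuS23}.

\begin{lemma}
    If $\odimFS{(h)}(S)=1$, then $S$ is $h$-normal.
\end{lemma}
\begin{proof}
    We use induction on $k\leq h$, with the empty tuple as a trivial base case. Given $v=(v_1,\ldots,v_k)$, consider the following $k$-FSG with oblivious heads, which works in rounds of $v_k$ steps. During the first $v_k$ rounds, each head $i<k$ moves to position $v_i(v_k+1)$. There is enough time for this because $v_i(v_k+1)<v_k^2$. In each round $t\geq v_k$, head $i$ crosses the string $S[v_i(t+1):v_i(t+2)]$, which the gambler stores.

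    For $t>v_k$, the state at time $v_kt$ records that a round is beginning and holds the first $k-1$ components of $S^v[t]$. The last component consists of the next $v_k$ symbols read by the leading head. Fix $(x_1,\ldots,x_k)\in\Gamma_v$. By the induction hypothesis, the first $k-1$ components equal $(x_1,\ldots,x_{k-1})$ for $b^{-(v_1+\cdots+v_{k-1})}n+o(n)$ of the rounds $t<n$. By Lemma~\ref{lem:balance}, the last component equals $x_k$ in a $b^{-v_k}$ fraction of these rounds, up to an error of $o(n)$.
\end{proof}

\begin{lemma}
    If $S$ is $h$-normal and $G\in\G(0,h-1)$, then $d_G(S[0:n])\leq2^{o(n)}$, and $G$ has no rare state on $S$.
\end{lemma}
\begin{proof}
    The head movements of $G$ are eventually periodic. Let $p$ be a period, and call the steps in $[pt:p(t+1)]$ \emph{round} $t$. Suppose head $i$ eventually makes $u_i$ moves per round, and let $v_1<\cdots<v_k=p$ be the distinct positive values among $u_1,\ldots,u_h$. For large $t$ and $0\leq r<p$, the integer $\pi_i(pt+r)-u_it$ depends only on $i$ and $r$. Let $c\in\N$ bound the absolute values of these integers.

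    Define $W\in\Gamma_v^\omega$ by taking the first $k-1$ components of $W[t]$ from $S^v[t+c]$ and the last component from $S^v[t]$. A given string of length $m$ occurs at position $t$ of $W$ exactly when $S^v[t:t+m+c]$ lies in a certain set of $|\Gamma_v|^c$ strings. As $S^v$ is normal, so is $W$.

    For large $t$, heads with $u_i=0$ read a fixed symbol. Every other symbol read in round $t$ appears in $W[t-2c:t+1]$, at a place that depends only on the head and on the step within the round. A head with $0<u_i<p$ takes its symbols from the component with speed $u_i$. A head with $u_i=p$ takes them from the last component and is never ahead of the leading head.

    We now simulate $G$ by a 1-FSG $A$ over $\Gamma_v$ that reads $W$ starting from a large position $t_0$. Just before it reads $W[t]$, the state of $A$ consists of $q(pt)$, the string $W[t-2c:t]$, and the set of states that $G$ visited in round $t-1$. From this state and any letter $\gamma$ in place of $W[t]$, the fixed reading pattern above lets $A$ simulate one round of $G$. This determines the next state of $A$ and the factor $Z(\gamma)$ by which the round multiplies the capital of $G$.

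    Fix the first $k-1$ components of $\gamma$. Each bet in the simulated round is on a symbol of the last component, and within that component it depends only on earlier symbols. Hence $Z$ has average value 1, and $A$ may use $\gamma\mapsto Z(\gamma)/|\Gamma_v|$ as its bet. Then
    \[d_G(S[0:pt])=d_G(S[0:pt_0])\,d_A(W[t_0:t])\leq2^{o(t)}\]
    by~\eqref{eq:full} and~\eqref{eq:normal}, and within a round the capital of $G$ grows by a factor of at most $b^p$.

    If $G$ visits $q$ infinitely often, then $A$ infinitely often visits some one state that records a visit to $q$. By Lemma~\ref{lem:onehead} it does so with positive lower density, so $q$ is not rare.
\end{proof}

\section{Constructing Nonrandom Sequences of Full Adaptive Dimension}\label{sec:seq}

The last two sections dealt separately with one adaptive trailing head and with oblivious trailing heads. We now show that one head of each kind is enough to break the equivalence.

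\begin{theorem}\label{thm:seq}
    For every integer $B\geq7$ there is a gambler $G_B\in\G(1,1)$ with the following property. For every $g:\N\to\N$ with $g(n)=o(n)$, there is a sequence $S\in\Sigma^\omega$ such that
    \begin{enumerate}
        \item $d_{G_B}(S[0:n])\geq b^{g(n)}$ for all sufficiently large $n$,
        \item $\adimFS{\mh}(S)=1$, and
        \item $\dimp(S)\geq1-3/B$.
    \end{enumerate}
\end{theorem}

Each block of $S$ will contain an instruction, masked by a key from an earlier block. Apart from a set of blocks of density zero, the distance back to the key is slowly \emph{decreasing}. The distance between two trailing heads can follow it, while the lag of a head behind the leading head cannot.

\subsection{The Sequences}

\emph{Block} $m$ consists of the positions $[Bm:B(m+1)]$. Divide the blocks into consecutive \emph{stages} $k=1,2,\ldots$. Stage $k$ begins with a \emph{rise} of $k^2+1$ blocks, followed by $k^2$ \emph{segments} of $k$ blocks each, numbered $j=0,\ldots,k^2-1$. Define
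\[\sigma(m)=\begin{cases}0&\text{if block $m$ is in a rise,}\\2&\text{if block $m$ is the last block of a segment,}\\1&\text{otherwise,}\end{cases}\]
and let $f(0)=-1$ and $f(m+1)=f(m)+\sigma(m)$. By induction, $m-f(m)$ equals $k$ at the first block of stage $k$, increases during the rise, and has the constant value
\begin{equation}\label{eq:offset}
    \Delta_j=k^2+k+1-j>k
\end{equation}
on segment $j$ of that stage. In particular, $-1\leq f(m)<m$ for all $m$.

For $m\geq1$ let $\varepsilon(m)=\min\{1,4B\sup_{n\geq m}g(n)/n\}$, and let $P$ be the set of all $m\geq1$ at which $\lfloor\sum_{i=1}^m\varepsilon(i)\rfloor$ increases. We call the positions $3Bm$ with $m\in P$ \emph{planted}, and we let $\nu(n)$ be the number of planted positions below $n$. The function $\varepsilon$ is nonincreasing with limit 0, so $P$ has density zero and contains at least $\lfloor m\varepsilon(m)\rfloor$ of the numbers $1,\ldots,m$. Taking $m=\lfloor(n-1)/(3B)\rfloor$, which is at least $n/(4B)$ for large $n$, we obtain
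\begin{equation}\label{eq:nu}
    \nu(n)=o(n)\qquad\text{and}\qquad\nu(n)\geq g(n)\text{ for all sufficiently large }n.
\end{equation}

Draw $R\in\Sigma^\omega$ according to $\mu$. The \emph{key} of block $m$ is $K_m=R[Bm+1:Bm+4]$, and we set $K_{-1}=000$. The \emph{instruction} $C_m\in\{0,1\}^3$ gives $\sigma(m)$ in its first two digits and says in its third digit whether $m+1\in P$. Define $S$ by
\begin{equation}\label{eq:S}
    \begin{aligned}
        S[Bm+4:Bm+7]&=K_{f(m)}+C_m&&\text{for all }m\in\N,\\
        S[3Bm]&=0&&\text{for all }m\in P,\\
        S[n]&=R[n]&&\text{at all other positions,}
    \end{aligned}
\end{equation}
where addition is coordinatewise modulo $b$. The keys appear unchanged in $S$. We will show that $S$ almost surely has all three properties in Theorem~\ref{thm:seq}.

\subsection{A Successful Gambler}

\begin{lemma}\label{lem:win}
    There is a gambler $G_B\in\G(1,1)$, independent of $g$ and $R$, such that $d_{G_B}(S[0:n])=b^{\nu(n)}$ for all $n$.
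\end{lemma}
\begin{proof}
    The gambler works in rounds of $3B$ steps. It maintains the following invariant at the start of round $m$: head 1 is at position $Bm$, head 2 is at position $B(f(m)+1)$, and the state holds $K_{f(m)}$ and a flag saying whether $m\in P$. This holds for $m=0$ if the initial key is $000$ and the flag is off.

    In the first step of a round, the gambler bets everything on 0 if the flag is on. All its other bets are uniform. During the first $B$ steps, head 1 crosses block $m$. The gambler subtracts the stored key from $S[Bm+4:Bm+7]$ to recover $C_m$, and so it learns $\sigma(m)$ and the next flag. During the remaining $2B$ steps, head 1 rests while head 2 crosses $\sigma(m)$ blocks, and each key that head 2 crosses replaces the stored key. This restores the invariant.

    On other inputs, the gambler treats an ill-formed instruction as $\sigma=0$ with the flag off. Head 1 follows the same schedule on every input, so it is oblivious. On $S$, the risky bets are made exactly at the planted positions, and each multiplies the capital by $b$.
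\end{proof}

\subsection{Lower Bound on Adaptive Multi-Head Dimension}

Fix any $h$-FSG $G$, and consider stage $k$. Let $m_j$ be the first block of segment $j$, and let $t_j=Bm_j$. The keys that mask the instructions in this segment lie in its \emph{source},
\[[t_j-B\Delta_j:t_j-B\Delta_j+Bk],\]
which ends before $t_j$ by~\eqref{eq:offset}. Call a position $p$ \emph{near} for segment $j$ if
\[|t_j-p-B\Delta_j|<Bk.\]
A head that begins the segment at a position that is not near reads nothing in the source during the segment. Call segment $j$ \emph{exceptional} if $j=0$ or if $\pi_i(t_j)$ is near for some trailing head $i$.

\begin{lemma}\label{lem:exceptional}
    For every $R$, stage $k$ has at most $2k(h-1)+1$ exceptional segments.
\end{lemma}
\begin{proof}
    Lags are nondecreasing and $\Delta_{j+1}=\Delta_j-1$. Hence $t_j-\pi_i(t_j)-B\Delta_j$ increases by at least $B$ from each segment to the next, and it lies in $(-Bk,Bk)$ for at most $2k$ values of $j$.
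\end{proof}

The next lemma is a probabilistic counterpart of the conditional Kolmogorov complexity bounds in~\cite{HLLL,CGLL26,CGL26}.

\begin{lemma}\label{lem:ordinary}
    Almost surely, for all sufficiently large $k$, every nonexceptional segment of stage $k$ multiplies the capital of $G$ by at most $b^uk^{4h}$, where $u$ is the number of planted positions in the segment.
\end{lemma}
\begin{proof}
    Fix a segment $j\geq1$ of stage $k$, a state $q$, and positions $p_1,\ldots,p_{h-1}\leq t_j$, none of them near. Let $Z$ be the factor by which $G$ would multiply its capital during this segment of $S$ if it began the segment in state $q$ with its trailing heads at these positions.

    Condition on all of $R[0:t_j]$ except the $k$ keys in the source. Since $j\geq1$, we have $f(m)<f(m_j)$ for all $m<m_j$, so none of these keys is used as a mask before the segment. The conditioning therefore fixes every symbol of $S[0:t_j]$ outside the source. The trailing heads read only such symbols, together with symbols of the segment that the leading head has already reached. It follows that $Z=d(S[t_j:t_j+Bk])$ for a martingale $d$ with $d(\lambda)=1$ that is fixed by the conditioning.

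    Each symbol of the segment that is not planted is either a new symbol of $R$ or a constant plus a symbol of a source key, and no symbol of $R$ is used twice. These $Bk-u$ symbols are thus conditionally independent and uniform. Since the values of $d$ on $\Sigma^{Bk}$ sum to $b^{Bk}$, we have $\mathbb E[Z]\leq b^u$. By Markov's inequality,
    \[\Pr\big[Z>b^uk^{4h}\big]\leq k^{-4h}.\]
    As $t_j=O(k^4)$, stage $k$ has $O(k^2\cdot k^{4(h-1)})$ choices of $(j,q,p_1,\ldots,p_{h-1})$. The probability that the bound fails for any of them is $O(k^{-2})$. By the Borel--Cantelli lemma, almost surely the bound holds for every choice in all sufficiently large stages, including the choices that occur in the actual run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
    Property 1 follows from Lemma~\ref{lem:win} and~\eqref{eq:nu}.

    For property 2, fix $G$. Each step multiplies the capital by at most $b$. By Lemma~\ref{lem:exceptional}, the rise and the exceptional segments of stage $k$ contain $O(k^2)$ positions in total. By Lemma~\ref{lem:ordinary}, almost surely each sufficiently large stage $k$ therefore increases $\log_bd_G$ by at most its number of planted positions plus $O(k^2\log k)$. If $n$ lies in stage $k$, then $n=\Theta(k^4)$, and the unfinished stage has length $O(k^3)$. Hence, almost surely,
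    \[\log_bd_G(S[0:n])\leq\nu(n)+O(k^3\log k)=\nu(n)+O(n^{3/4}\log n)=o(n).\]
    There are countably many gamblers, so by~\eqref{eq:full}, almost surely $\adimFS{(h)}(S)=1$ for all $h$.

    For property 3, note that at least $(1-3/B)n-o(n)$ fixed positions of $S[0:n]$ are copied directly from $R$. So no string has probability more than $b^{-(1-3/B)n+o(n)}$ of being $S[0:n]$, and every martingale $d$ satisfies $\mathbb E[d(S[0:n])]\leq b^{3n/B+o(n)}$. By Markov's inequality and the Borel--Cantelli lemma, almost surely $d(S[0:n])\leq n^2b^{3n/B+o(n)}$ for all large $n$. Applying this to the countably many polynomial-time martingales completes the proof.
\end{proof}

\section{Upper Bound on the Dimension of Success Sets}\label{sec:ub}

The sequences of Section~\ref{sec:seq} spend a constant fraction of their symbols on instructions, even though $G_B$ takes risks only on a set of density zero. We now prove that a linear amount of redundancy is necessary, however many heads the gambler has.

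\begin{theorem}\label{thm:ub}
    For every $h\geq1$ and every $h$-FSG $G$,
    \[\dimp\big(\{S\in\Sigma^\omega:d_G\text{ succeeds on }S\}\big)<1.\]
    Moreover, if $\dimp(S)=1$, then either $N_G(S[0:n])$ is bounded or $d_G(S[0:n])\leq2^{-\Omega(n)}$.
\end{theorem}

We will derive this from a uniform bound on how seldom a state can be visited.

\begin{lemma}\label{lem:uniform}
    For every $h$-FSG $G$ there are $\eta>0$, $n_0\in\N$, and a polynomial-time martingale $D$ with the following property. If $S\in\Sigma^\omega$, $n\geq n_0$, and $D(S[0:n])\leq2^{\eta n}$, then every state that $G$ visits on $S$ at some time $t\geq n$ is visited at least $\eta n$ times before time $n$.
\end{lemma}

The proof is by contradiction and occupies the next two subsections. Suppose the lemma fails for $G$. List the polynomial-time martingales as $D_1,D_2,\ldots$; the list need not be effective. For each $j\geq1$, the failure of the lemma with $\eta=1/j$, $n_0=j$, and $D=D_1+\cdots+D_j$ provides a sequence $S_j$, a time $n_j\geq j$, and a state. After passing to a subsequence, this is always the same state $q^*$. Then, as $j\to\infty$,
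\begin{equation}\label{eq:typical}
    D(S_j[0:n_j])\leq2^{o(n_j)}\quad\text{for every polynomial-time martingale }D.
\end{equation}
On $S_j$, the gambler visits $q^*$ only $o(n_j)$ times before time $n_j$, but it visits $q^*$ at some time $t\geq n_j$.

Call a property of times \emph{negligible} if, in the run on $S_j$, it holds at $o(n_j)$ of the times $t<n_j$, and call it \emph{frequent} otherwise. A finite disjunction of negligible properties is negligible.

\subsection{Grouping the Heads}

Let $\PP$ be a partition of the $h$ heads into \emph{groups}. The \emph{front} of a group $C$ is $\varphi_C(t)=\max_{i\in C}\pi_i(t)$. The \emph{$\PP$-view} at time $t$ consists of the state $q(t)$ and, for each group $C$, the distances $\varphi_C(t)-\pi_i(t)$ for $i\in C$ together with the string
\[S\Big[\min_{i\in C}\pi_i(t):\varphi_C(t)+1\Big].\]
A view does not record the distances between groups.

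A view determines the symbol under each head, so it determines the next state and the head movements. The next view is then determined by one \emph{new symbol} for each group whose front advances, namely the symbol at its new front. Choosing the new symbols independently and uniformly defines a Markov chain on the countable set of all possible views, which we call the \emph{free chain}. It describes what $G$ would do if each group had its own random tape. Its nonzero transition probabilities are at least $b^{-h}$. In any actual run of $G$, each pair of consecutive views is a transition of positive probability in the free chain, even at times when different groups overlap.

Fix a partition $\PP$ with as few groups as possible such that some single $\PP$-view is frequent. Such a partition exists, because the partition into singletons has only finitely many views.

\begin{lemma}\label{lem:edge}
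    There are a frequent $\PP$-view $c$ and a negligible $\PP$-view $c'$ such that the free chain moves from $c$ to $c'$ with probability at least $b^{-h}$.
\end{lemma}
\begin{proof}
    A frequent view occurs before time $n_j$ in the run on some $S_j$. That run later reaches a view whose state is $q^*$, and any such view is negligible. Let $c'$ be the first negligible view along this path, and let $c$ be its predecessor.
\end{proof}

Fix these views $c$ and $c'$.

\begin{lemma}\label{lem:apart}
    For every fixed $L$, the property that the view is $c$ and two groups have fronts less than $L$ apart is negligible.
\end{lemma}
\begin{proof}
    Otherwise the property is frequent for some particular pair of groups. Merge them to obtain a partition $\PP'$. At the times in question, the $\PP'$-view contains only strings of bounded length, so it takes finitely many values. One of these values is frequent, contradicting the choice of $\PP$.
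\end{proof}

As $c$ is frequent, there is a rational $\kappa\in(0,1)$ such that, for infinitely many $j$, the view is $c$ at $4\kappa n_j$ or more of the times $t<n_j$. Having fixed $\kappa$, choose $L$ so large that
\begin{equation}\label{eq:L}
    \big(e(L/\kappa+1)\big)^{2h}\,\theta^{1/h}\leq\frac14,\qquad\text{where }\theta=(1-b^{-h})^{\kappa L}.
\end{equation}
This is possible because $\theta$ decreases exponentially in $L$. Let $m(n)=\lceil\kappa n/L\rceil$.

Call a path $c_0,\ldots,c_L$ of the free chain \emph{evasive} if $c_0=c$, at least $\kappa L$ of the views $c_0,\ldots,c_{L-1}$ equal $c$, and none of $c_1,\ldots,c_L$ equals $c'$. Each step from $c$ misses $c'$ with probability at most $1-b^{-h}$. By the Markov property, the free chain started at $c$ follows an evasive path with probability at most $\theta$. The actual runs, however, follow many such paths.

\begin{lemma}\label{lem:many}
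    For infinitely many $j$, the run on $S_j$ has $m(n_j)$ times $t$, pairwise at least $L$ apart, such that $t+L<n_j$, the fronts at time $t$ are pairwise at least $L$ apart, and the views at times $t,\ldots,t+L$ form an evasive path.
\end{lemma}
\begin{proof}
    Take $j$ for which $c$ occurs at least $4\kappa n_j$ times before time $n_j$. Let $t_1$ be the first occurrence of $c$, and let $t_{i+1}$ be the first occurrence at or after $t_i+L$, continuing as long as these times are below $n_j$. The intervals $[t_i:t_i+L]$ are disjoint, they number at most $n_j/L+1$, and they cover all occurrences of $c$ before time $n_j$. Those with fewer than $\kappa L$ occurrences cover at most $\kappa n_j+L$ occurrences in total. So at least $3\kappa n_j/L-1$ of the intervals contain at least $\kappa L$ occurrences each.

    Only $O(1)$ of the $t_i$ have $t_i+L\geq n_j$. Since $c'$ is negligible, only $o(n_j)$ of the others are followed by $c'$ within $L$ steps. By Lemma~\ref{lem:apart}, only $o(n_j)$ have two fronts less than $L$ apart. For large $j$, at least $m(n_j)$ times remain.
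\end{proof}

\subsection{A Polynomial-Time Martingale}

We now turn the evasive paths into winnings. A martingale cannot simply simulate $G$ for this purpose, since the way a trailing group crosses a part of the sequence depends on symbols far ahead of that part. Instead it will sum over all possible trajectories of the fronts.

Along an evasive path, each group $C$ receives a string $u_C$ of at most $L$ new symbols. The path and the tuple $(u_C)_{C\in\PP}$ determine each other, and the path has probability $\prod_Cb^{-|u_C|}$. Let $U$ be the finite set of all these tuples. Then
\begin{equation}\label{eq:U}
    \sum_{(u_C)\in U}\ \prod_{C\in\PP}b^{-|u_C|}\leq\theta.
\end{equation}

A \emph{cell} $I$ specifies, for each group $C$, natural numbers $x_C\leq y_C\leq x_C+L$, such that the intervals $I_C=[x_C:y_C]$ are pairwise disjoint. Define the event
\[E_I=\big\{X\in\Sigma^\omega:(X[I_C])_{C\in\PP}\in U\big\}.\]
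By disjointness and~\eqref{eq:U}, $\mu(E_I)\leq\theta$.

For $n\geq1$ and $m=m(n)$, an \emph{$n$-trajectory} is a list of cells $I^1,\ldots,I^m$ whose endpoints satisfy
\[0\leq x^1_C\leq y^1_C\leq x^2_C\leq y^2_C\leq\cdots\leq x^m_C\leq y^m_C\leq n\]
for each group $C$. The number of $n$-trajectories is at most
\begin{equation}\label{eq:count}
    \binom{n+2m}{2m}^h\leq\left(\frac{e(n+2m)}{2m}\right)^{2hm}\leq\big(e(L/\kappa+1)\big)^{2hm}.
\end{equation}
With the first sum ranging over all $n$-trajectories, define
\[M_n(w)=\sum_{(I^1,\ldots,I^m)}\ \prod_{i=1}^m\mu(E_{I^i}\mid w)^{1/h}\qquad\text{and}\qquad M(w)=\sum_{n\geq1}2^{m(n)}M_n(w).\]
The events in a trajectory need not be independent, because the groups reread one another's symbols. The exponent $1/h$ compensates for this, as in Finner's generalization of H\"older's inequality~\cite{Finn92} and the tail bounds for read-$k$ families~\cite{GLSS15}.

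\begin{lemma}\label{lem:M}
    $M$ is a polynomial-time supermartingale.
\end{lemma}
\begin{proof}
    Fix a trajectory and a string $w$. Let $J$ be the set of $i$ such that position $|w|$ belongs to an interval of $I^i$. The intervals of any one group are disjoint, so $|J|\leq h$. For $i\notin J$ we have $\mu(E_{I^i}\mid wa)=\mu(E_{I^i}\mid w)$. H\"older's inequality for $h$ functions, with $h-|J|$ of them equal to 1, gives
    \[\frac1b\sum_{a}\prod_{i\in J}\mu(E_{I^i}\mid wa)^{1/h}\leq\prod_{i\in J}\Big(\frac1b\sum_a\mu(E_{I^i}\mid wa)\Big)^{1/h}=\prod_{i\in J}\mu(E_{I^i}\mid w)^{1/h}.\]
    Thus each $M_n$ is a supermartingale. By~\eqref{eq:L} and~\eqref{eq:count}, $M_n(\lambda)\leq4^{-m(n)}$, and therefore
    \[2^{m(n)}M_n(w)\leq b^{|w|}\,2^{-\kappa n/L}.\]
    So the series for $M$ converges to a supermartingale, and its first $O(|w|+r+1)$ terms approximate it within $2^{-r-1}$.

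    It remains to approximate $M_n(w)$ in time polynomial in $n$, $|w|$, and the number of bits of precision. The objects $\PP$, $\kappa$, $L$, and $U$ are fixed finite data. There are $O(n^h)$ cells with endpoints at most $n$. For each of them, $\mu(E_I\mid w)$ can be found by enumerating the contents of at most $hL$ positions. Form a directed graph on these cells, with an edge from $I$ to $I'$ when $y_C\leq x'_C$ for every $C$, and give vertex $I$ the weight $\mu(E_I\mid w)^{1/h}$. Then $M_n(w)$ is the sum, over all walks with $m(n)$ vertices, of the product of the weights along the walk. Dynamic programming evaluates this sum with polynomially many arithmetic operations. The weights lie in $[0,1]$ and there are $2^{O(n\log(n+1))}$ walks with at most $m(n)$ vertices, so polynomially many bits of working precision suffice.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:uniform}]
    Take $j$ and times $t_1<\cdots<t_{m(n_j)}$ as in Lemma~\ref{lem:many}, and set
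    \[x^i_C=\varphi_C(t_i)+1,\qquad y^i_C=\varphi_C(t_i+L)+1.\]
    The fronts at time $t_i$ are at least $L$ apart and advance at most $L$ positions in $L$ steps, so these endpoints define a cell $I^i$. Fronts never move backward, $t_i+L\leq t_{i+1}$, and $t_i+L<n_j$, so these cells form an $n_j$-trajectory. The strings $S_j[I^i_C]$ are the new symbols along an evasive path, so $\mu(E_{I^i}\mid S_j[0:n_j])=1$ for every $i$. Hence, for infinitely many $j$,
    \[M(S_j[0:n_j])\geq2^{m(n_j)}\geq2^{\kappa n_j/L}.\]
    Finally, let $D(\lambda)=M(\lambda)$ and
    \[D(wa)=D(w)+M(wa)-\frac1b\sum_{a'\in\Sigma}M(wa').\]
    By Lemma~\ref{lem:M}, $D$ is a polynomial-time martingale with $D\geq M$. This contradicts~\eqref{eq:typical}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
    Take $\eta$, $n_0$, and $D$ from Lemma~\ref{lem:uniform}, and take $\rho$ and $G'$ from Lemma~\ref{lem:sqrt}. Then $D'=D+d_{G'}$ is a polynomial-time martingale. Let
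    \[\zeta=\min\Big\{\frac12,\ \eta,\ \frac\eta3\log\frac1\rho\Big\}.\]
    Suppose $N_G(S[0:n])$ is unbounded, so that some risky state is visited infinitely often. If $n\geq n_0$ and $D'(S[0:n])\leq2^{\zeta n}$, then $N_G(S[0:n])\geq\eta n$ by Lemma~\ref{lem:uniform}, and so
    \begin{equation}\label{eq:decay}
        d_G(S[0:n])\leq\rho^{\eta n}\,2^{2\zeta n}\leq2^{-\zeta n}.
    \end{equation}
    If $\dimp(S)=1$, this applies to all sufficiently large $n$, which proves the second assertion.

    If $d_G$ succeeds on $S$, then $N_G(S[0:n])$ is unbounded and~\eqref{eq:decay} fails infinitely often. Hence $D'(S[0:n])>2^{\zeta n}$ infinitely often. Neither $D'$ nor $\zeta$ depends on $S$, so the set of all such $S$ has polynomial-time dimension at most $1-\zeta/\log b$.
\end{proof}

\section{Main Theorem}\label{sec:main}

Theorems~\ref{thm:one}, \ref{thm:obl}, and~\ref{thm:seq} together cover every combination of adaptive and oblivious trailing heads.

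\begin{theorem}\label{thm:main}
    Let $\Sigma$ be a finite alphabet with at least two symbols, let $\ha,\ho\in\N$, and let $\G=\G(\ha,\ho)$.
    \begin{enumerate}
        \item If $\ha=0$ or $(\ha,\ho)=(1,0)$, then a sequence $S\in\Sigma^\omega$ is $\G$-random if and only if $\dim_\G(S)=1$. Both conditions are also equivalent to the dichotomy and selection properties (3) and (4) of Lemma~\ref{lem:criterion}.
        \item In all other cases, there is a sequence $S\in\Sigma^\omega$ with $\dim_\G(S)=\adimFS{\mh}(S)=1$ that is not $\G$-random.
    \end{enumerate}
\end{theorem}
\begin{proof}
    In the first case, Theorems~\ref{thm:one} and~\ref{thm:obl} verify the hypothesis of Lemma~\ref{lem:criterion}. In the second case $\ha\geq1$ and $\ha+\ho\geq2$, so $\G$ contains $\G(1,1)$. Theorem~\ref{thm:seq} with $g(n)=\lfloor\sqrt n\rfloor$ gives a sequence that is not $\G$-random and satisfies $\dim_\G(S)\geq\adimFS{\mh}(S)=1$.
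\end{proof}

Letting the number of oblivious heads vary answers the question of Huang et al.~\cite{HLLL}.

\begin{corollary}
    For every $S\in\Sigma^\omega$, the following are equivalent: $\odimFS{\mh}(S)=1$; $S$ is oblivious multi-head finite-state random; and $S$ is $h$-normal for every $h$.
\end{corollary}

In proving their hierarchy theorem, Huang et al.\ construct, for each $h\geq1$, a binary sequence $Y$ with $\odimFS{(h+1)}(Y)<\odimFS{(h)}(Y)=1$; see Section 5 of~\cite{HLLL}. Over the binary alphabet, the classes $\G(0,h-1)$ therefore define a strictly increasing hierarchy of randomness notions, starting from normality, each of which is equivalent to full dimension at its own level.

For adaptive gamblers, Theorem~\ref{thm:ub} places randomness between two full-dimension conditions:
\[\dimp(S)=1\implies S\text{ is adaptive multi-head finite-state random}\implies\adimFS{\mh}(S)=1.\]
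By Theorem~\ref{thm:seq}, the second implication cannot be reversed. The same theorem, with $B$ large, shows that the hypothesis of the first cannot be weakened to $\dimp(S)\geq1-\varepsilon$ for any $\varepsilon>0$, even for three-head gamblers. Our counterexample depends on the rule that a trailing head never moves faster than the leading head. We do not know whether randomness and full dimension coincide in a variant of the adaptive model that lets trailing heads reduce their lag.

\end{document}
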